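# When Does Wolfe's Criterion Preserve the Full Convergence of the Reduced Jacobian Scheme?

Claude

*Autonomous unpublished manuscript*

The reduced Jacobian scheme FC-RJM of El Maghri and Elboulqe minimizes several criteria subject to $Ax=b$, $x\ge 0$. For quasiconvex $C^1$ criteria, its bounded sequences are known to converge if the basis changes finitely often. We determine what happens when the basis is chosen at every iteration by Wolfe's largest-variable criterion. Given $A$ and a concave modulus of continuity for the Jacobian, bounded sequences converge for all $b$ and all quasiconvex criteria in exactly three cases: the modulus is Lipschitzian, $\ker A$ has dimension at most two, or the constraints reduce to bounds. In all other cases, a suitable $b$, a single pseudoconvex criterion and a suitable starting point produce a bounded divergent sequence. Its accumulation set can be an affine copy of any nonempty compact connected subset of $\mathbb R^{\dim\ker A-2}$, and this dimension is optimal when all maximal minors of $A$ are nonzero.

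**Keywords:** multicriteria optimization; reduced gradient method; basis selection; quasiconvexity; full convergence; counterexample

**AMS Subject Classification:** 90C29; 90C30; 90C52

## 1 Introduction

Descent methods for multicriteria optimization problems (MOP) improve all the criteria at once. The solutions of a MOP are rarely isolated, so the stationarity of all accumulation points does not tell whether the iterates settle at one of them. This stronger property is called full convergence. For Armijo gradient methods in a fixed metric, it requires no smoothness beyond $C^1$. See Burachik et al. [5] for convex functions, Kiwiel and Murty [12] for quasiconvex functions, and Bello Cruz et al. [3] for quasiconvex MOPs.

The reduced gradient method of Wolfe [17] and its multicriteria extension [9] do not work in a fixed metric. They measure a displacement by its nonbasic components, so the metric changes with the basis. Extending a scheme of Wang [16], El Maghri and Elboulqe [10] introduced the variant FC-RJM. Under nondegeneracy hypotheses, they proved that its bounded sequences converge for quasiconvex criteria, provided that the basis changes finitely often. However, the textbook rule, known as Wolfe's criterion, puts the largest variables into the basis at every iteration (see [2, Section 10.6]). Under this rule, two nearly equal variables may be exchanged forever. It is natural to ask whether such exchanges can destroy convergence, and for which constraints.

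The theory of variable metric quasi-Fejér sequences, due to Combettes and Vũ [6] and recently applied to pseudoconvex functions by Cristofari [7], does not answer this question. The usual requirement that the growth of the metrics be summable forces a sequence drawn from finitely many metrics to be eventually constant. The known counterexamples have other causes. Wolfe's jamming example [18] converges to a nonstationary boundary point. The divergent sequences of Bolte and Pauwels [4] come from exact minimization steps or from metrics that are singular at the boundary.

In this paper we characterize the matrices $A$ and the moduli of continuity of the Jacobian for which, under Wolfe's criterion, all bounded sequences converge for all right-hand sides and all quasiconvex criteria (Theorem 4.3). The main step is negative (Theorem 3.1). Already on the simplex of $\mathbb R^4$, and for every non-Lipschitzian modulus, there is a pseudoconvex function on which the scheme diverges. The iterates stay away from the boundary, every unit step passes the Armijo test, and only two bases are used. Hence the finiteness hypothesis of [10] cannot be removed, even for one criterion.

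On the positive side, $C^1$ quasiconvex criteria suffice on boxes and in dimension two (Theorem 4.1), and a Lipschitz Jacobian suffices on every polyhedron (Theorem 4.2). If all maximal minors of $A$ are nonzero, we also show that the accumulation sets of our examples reach the largest possible dimension (Theorem 4.4). Finally, on a nondegenerate polyhedron, divergence disappears if Wolfe's criterion is invoked only when a basic variable vanishes (Proposition 5.1).

## 2 FC-RJM outline

Let $F=(f_1,\dots,f_r):\mathbb R^n\to\mathbb R^r$ be $C^1$ and let $A\in\mathbb R^{m\times n}$ have rank $m$, with $1\le m<n$. We consider

$$(MOP)\qquad \underset{x\in S}{\mathrm{Min}}\ F(x),\qquad S=\{x\in\mathbb R^n:\ Ax=b,\ x\ge0\}.$$

Inequalities between vectors and quasiconvexity of $F$ are understood componentwise, and $e=(1,\dots,1)\in\mathbb R^r$. A *basis* is an index set $B$ with $A_B$ invertible, and $N$ denotes its complement. The polyhedron $S$ is *nondegenerate* if each of its points has a basis with $x_B>0$.

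Put $V=\ker A$. A set $N$ is the complement of a basis iff $v\mapsto v_N$ is a bijection from $V$ onto $\mathbb R^N$. Each basis therefore defines an inner product on $V$,

$$\langle v,v'\rangle_B=v_N\cdot v'_N .$$

The finitely many norms $\|\cdot\|_B$ are equivalent on $V$ to the Euclidean norm $\|\cdot\|$. The *reduced Jacobian* $U_N(x)$ is the matrix such that $JF(x)v=U_N(x)v_N$ for all $v\in V$.

Given $x^k\in S$ and a basis $B_k$ with complement $N$, the scheme of [10] takes a minimizer $\lambda^k$, over the unit simplex of $\mathbb R^r$, of

$$\lambda\mapsto\tfrac12\big\|\lfloor x^k_N-U_N(x^k)^T\lambda\rfloor_+\big\|^2+x^k_N\cdot U_N(x^k)^T\lambda ,$$

where $\lfloor\cdot\rfloor_+$ is the positive part. The direction $d^k\in V$ is defined by

$$u^k=U_N(x^k)^T\lambda^k,\qquad d^k_N=\lfloor x^k_N-u^k\rfloor_+-x^k_N. \tag{1}$$

Fix $\beta\in]0,1[$. An *FC-RJM sequence* is an infinite sequence in $S$ such that $d^k\neq0$ and

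$$x^{k+1}=x^k+t_kd^k,\qquad t_k\in]0,1],\qquad F(x^{k+1})<F(x^k)+\beta t_kJF(x^k)d^k. \tag{2}$$

In [10], $t_k$ is the largest admissible number among $1,\frac12,\frac14,\dots$ Our positive results hold for any steps satisfying (2), and our examples have $t_k=1$.

A *Wolfe basis* at $x$ is a basis maximizing $\sum_{i\in B}x_i$. We recall some standard facts on the greedy algorithm (see [14, Section 1.8]). Wolfe bases are those obtained by scanning the variables in nonincreasing order and keeping each column that is independent of the columns already kept. They depend only on the ordering of the coordinates, they all carry the same list of values, and they maximize $\min_{i\in B}x_i$. A sequence *obeys Wolfe's criterion* if $B_k$ is a Wolfe basis at $x^k$ for every $k$. Ties may be broken arbitrarily.

A *modulus* is a continuous, concave, nondecreasing function $\omega:\mathbb R_+\to\mathbb R_+$ vanishing exactly at $0$. It is *Lipschitzian* if $\omega(t)/t$ is bounded. Otherwise, $\omega(t)/t\nearrow+\infty$ as $t\searrow0$. We write $F\in C^{1,\omega}$ if $\|JF(x)-JF(x')\|\le C\omega(\|x-x'\|)$ for some $C$ and all $x,x'$.

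From now on, the subscript $k$ on a norm or an inner product refers to $B_k$. We denote by $\Omega$ the set of accumulation points of $(x^k)$, and put

$$s^k=x^{k+1}-x^k,\qquad q_k=-u^k\cdot d^k_N,\qquad \varepsilon_k=t_kq_k .$$

The first lemma restates the estimates of [10, Sections 3 and 4].

**Lemma 2.1** *Let $F$ be quasiconvex on $S$ and let $(x^k)$ be a bounded FC-RJM sequence. Then:*

(i) *$\lambda^k\cdot JF(x^k)(x^k-x')\le q_k+\langle d^k,x'-x^k\rangle_k$ for all $x'\in S$.*

(ii) *$\|d^k\|_k^2\le q_k$, $\|s^k\|_k^2\le\varepsilon_k$ and $F(x^{k+1})<F(x^k)-\beta\varepsilon_ke$. Consequently $\sum\varepsilon_k<+\infty$, $s^k\to0$, and $\Omega$ is compact and connected.*

(iii) *For all $x'\in\operatorname{conv}\Omega$, one has $x^k\ne x'$ and*

$$\langle s^k,x^k-x'\rangle_k\le\varepsilon_k,\qquad \|x^{k+1}-x'\|_k^2\le\|x^k-x'\|_k^2+3\varepsilon_k. \tag{3}$$

**Proof** By (1), $x^k_N+d^k_N$ is the projection of $x^k_N-u^k$ onto the nonnegative orthant. Hence

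$$(d^k_N+u^k)\cdot(x'_N-x^k_N-d^k_N)\ge0\qquad(\forall x'\in S).$$

Expanding gives (i), and $x'=x^k$ gives $\|d^k\|_k^2\le q_k$. The gradient of the subproblem at $\lambda^k$ is $-U_N(x^k)d^k_N$, so optimality yields $JF(x^k)d^k\le-q_ke$. Together with (2), this proves (ii).

The inequality $F(x')<F(x^k)$ holds on $\Omega$, hence on $\operatorname{conv}\Omega$. By quasiconvexity, the left-hand side of (i) is then nonnegative. This gives the first inequality in (3), and the second follows by expanding the square. □

**Lemma 2.2** *Under the same assumptions, let $x^{a_l}\to x^*$ with $a_l\to+\infty$, let $a_l\le b_l\le+\infty$, and put $\Phi_k=\|x^k-x^*\|_k^2$. Suppose that there are $C,\rho>0$ such that*

$$\Phi_{k+1}\le\Phi_k+C\varepsilon_k \tag{4}$$

*whenever $a_l\le k<b_l$ and both $x^k,x^{k+1}$ lie within $\rho$ of $x^*$. Then $\sup_{a_l\le k\le b_l}\|x^k-x^*\|\to0$. In particular, the sequence converges if all the iterates near some point of $\Omega$ use the same norm.*

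**Proof** For large $l$, we obtain $\Phi_k\le\Phi_{a_l}+C\sum_{a_l\le i<k}\varepsilon_i$ by induction on $k$. Indeed, this bound keeps $x^k$ within $\rho/2$ of $x^*$, hence $x^{k+1}$ within $\rho$. The bound tends to $0$ uniformly in $k$. The last assertion follows from (3), with $b_l=+\infty$. □

## 3 The divergent sequences

We call $\bar x\in S$ a *crossing* if $\bar x>0$, if it has exactly two Wolfe bases $B_+$ and $B_-=(B_+\setminus\{i\})\cup\{j\}$, and if the linear forms $v_i,v_j$ are independent on $V$. Then $\bar x_i=\bar x_j$. Near $\bar x$, the only Wolfe basis is $B_\pm$ wherever $\pm(x_i-x_j)>0$. For instance, $(2,2,1,\dots,1)/(n+2)$ is a crossing of the unit simplex of $\mathbb R^n$, $n\ge3$.

We say that $A$ is of *box type* if, for some basis $B$, each row of $A_B^{-1}A_N$ has at most one nonzero entry. The constraints are then bounds on the variables $x_N$.

**Lemma 3.1** *If $A$ is not of box type, there is $b$ such that $S$ is nondegenerate and has a crossing.*

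**Proof** Take any basis $B_+$. The row of $A_{B_+}^{-1}A_N$ associated with some $i\in B_+$ has two nonzero entries. Let $j$ index one of them. Then $B_-=(B_+\setminus\{i\})\cup\{j\}$ is a basis, and $v_i,v_j$ are independent on $V$.

Let $\bar x$ equal $3$ on $B_+\setminus\{i\}$, $2$ on $\{i,j\}$ and $1$ elsewhere. It is a crossing for $b=A\bar x$, and this persists under small perturbations in the hyperplane $x_i=x_j$. This hyperplane does not contain $V$, so $A$ maps it onto $\mathbb R^m$. We may therefore arrange that $b$ lies in no proper subspace spanned by columns of $A$. The support of every feasible point then contains a basis. □

At a crossing, the two norms have the following normal form. We write $\pm$ for the subscript $B_\pm$.

**Lemma 3.2** *There are constants $\gamma,\kappa_+,\kappa_->0$ and linear coordinates $(y,z,w)\in\mathbb R\times\mathbb R\times\mathbb R^{n-m-2}$ on $V$, with $y=v_i-v_j$, such that*

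$$\|v\|_\pm^2=\gamma^{-1}\kappa_\pm^2y^2+(z\pm\kappa_\pm y)^2+\|w\|^2. \tag{5}$$

**Proof** One has $\langle v,v'\rangle_--\langle v,v'\rangle_+=v_iv'_i-v_jv'_j$, so the two inner products agree on $W=\{v\in V:y=0\}$. Let $\nu_\pm$ be the vector with $y=1$ that is orthogonal to $W$ for $\langle\cdot,\cdot\rangle_\pm$. For $v\in W$, the same identity gives $\langle\nu_+,v\rangle_-=v_i$. This form does not vanish on $W$, hence $\nu_+\neq\nu_-$.

We can thus write $\nu_--\nu_+=(\kappa_++\kappa_-)a$, where $a\in W$, $\|a\|_\pm=1$ and $\kappa_\pm=\sqrt\gamma\,\|\nu_\pm\|_\pm$ for a suitable $\gamma>0$. Decompose $v=y(\nu_++\kappa_+a)+za+w$, with $w\in W$ orthogonal to $a$. Then $v=y\nu_\pm+(z\pm\kappa_\pm y)a+w$. Taking orthonormal coordinates for $w$ gives (5). □

The idea of the construction is as follows. The level sets are rounded wedges, and the iterates jump from one face to the other across $y=0$. The change of norm almost cancels their progress in $z$, so a very small tilt of the edge has time to move $w$ a long way. As in [4], we prescribe the level sets before the values of the function.

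**Theorem 3.1** *Suppose that $n-m\ge3$ and that $S$ has a crossing $\bar x$. Let $\omega$ be a non-Lipschitzian modulus and let $K\subset\mathbb R^{n-m-2}$ be nonempty, compact and connected. Then there are a pseudoconvex (hence quasiconvex) function $f:\mathbb R^n\to\mathbb R$ of class $C^{1,\omega}$ and a sequence $(x^k)$, contained in any prescribed neighbourhood of $\bar x$, such that:*

(i) *for every $\beta\in]0,1[$, $(x^k)$ is an FC-RJM sequence for $f$ obeying Wolfe's criterion, with $t_k=1$ and a unique Wolfe basis at each iterate;*

(ii) *$\Omega$ is the image of $K$ under an injective affine map, and consists of global minimizers of $f$.*

**Proof** We work in the coordinates of Lemma 3.2. Two small parameters are chosen successively, first $\delta$ and then $\tau_0$. The positive constants $c,C$ and those implied by $O(\cdot)$ do not depend on $\tau_0$ or on $k$.

*Step 1: auxiliary functions.* Fix the following $C^\infty$ functions of one variable.

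- $\sigma:[0,1]\to[0,1]$ is nondecreasing, equal to $0$ near $0$ and to $1$ near $1$.
- $H$ is convex, with $H(t)=(1+\gamma^{-1})\kappa_\pm(\pm t-1)$ for $\pm t\ge1$. It is obtained by smoothing the maximum of these two affine functions, whose kink lies in $]-1,1[$.
- $Z$ is convex, equal to $t+t^4/4$ on $[-1,1]$, and $Z''$ has compact support.
- $\psi$ has compact support and equals $t$ on $[-2,2]$.
- $\chi$ vanishes on $[-1,1]$, $\chi''\ge|\psi''|$, and $\chi''$ has compact support.

Since $\omega$ is not Lipschitzian, there is a positive nondecreasing function $\bar\ell$ on $]0,+\infty[$ such that $\omega(t)\ge\tau^{-6}t$ for $0<t\le\bar\ell(\tau)$. Take a smooth positive function below $\min\{\exp(-\tau),\bar\ell(\tau)\}$ and integrate it twice from $0$. This gives a function $\ell>0$ with

$$0<\ell''\le1,\qquad 0<\ell'\le\min\{1,\tau\},\qquad \ell\le\tau^2,\qquad \omega(\ell(\tau))\ge\tau^{-6}\ell(\tau)\ \text{ for }\tau\le1. \tag{6}$$

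Since $K$ is compact and connected, it is the accumulation set of a sequence $(a^l)\subset K$ with $a^{l+1}-a^l\to0$. (Concatenate finer and finer chains through finer and finer nets.) Define $\Gamma(t)=\delta a^0$ for $t\le0$, and

$$\Gamma(l+t)=\delta\big(a^l+\sigma(t)(a^{l+1}-a^l)\big)\qquad(l\in\mathbb N,\ 0\le t\le1).$$

The smooth curve $\Gamma$ has accumulation set $\delta K$ at $+\infty$. It is bounded by a multiple of $\delta$, as are its first three derivatives. For $\tau>0$, put

$$g(\tau)=\Gamma(-\ln\tau),\qquad \alpha(\tau)=(1+\gamma)\tau^3g'(\tau).$$

Then $\alpha$ vanishes for $\tau\ge1$, and

$$\|\alpha\|\le C\tau^2,\qquad\|\alpha'\|\le C\tau,\qquad\|\alpha''\|\le C,\qquad\|g''\|\le C\tau^{-2}. \tag{7}$$

We take $\delta$ so small that $\|g\|\le\frac14$, $\|\alpha\|\le1$ and $\sup|\psi|\sum_l|\alpha_l'|\le\frac12$.

*Step 2: the level sets.* For $v=(y,z,w)$ and $\tau>0$, put

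$$G(v,\tau)=\ell(\tau)H\Big(\frac{y}{\ell(\tau)}\Big)+Z(z)+\sum_l\big[\chi(w_l)+\alpha_l(\tau)\psi(w_l)\big]-\tau .$$

This function is convex in $v$, and the sum equals $\alpha(\tau)\cdot w$ when $\|w\|\le1$. The function $H(t)-tH'(t)$ is bounded, and it is at most $H(0)\le0$. Since $H''$ has compact support, differentiation and (6)–(7) give

$$-C\le G_\tau\le-\tfrac12,\qquad\|G_v\|\le C,\qquad\|G''\|\le C\big(1+1/\ell(\tau)\big), \tag{8}$$

where $G''$ is the Hessian in $(v,\tau)$.

Let $h(v)=\inf\{\tau>0:G(v,\tau)\le0\}$. For $\tau>0$, the numbers $h(v)-\tau$ and $G(v,\tau)$ have the same sign. By (8), $h$ is finite and Lipschitz. By the implicit function theorem, it is smooth on $\{h>0\}$, where

$$h'=G_v/|G_\tau|,\qquad\|h''\|\le C\big(1+1/\ell(h)\big). \tag{9}$$

*Step 3: the sequence.* We construct points $v^k=(y_k,z_k,w^k)$ such that, with $\tau_k=h(v^k)$ and $\ell_k=\ell(\tau_k)$,

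$$0<\tau_k\le\tau_0,\qquad\ell_k\le(-1)^ky_k\le2\ell_k,\qquad0<z_k\le\tau_0,\qquad\|w^k\|\le\tfrac34. \tag{10}$$

Start with $y_0=\ell(\tau_0)$, $w^0=0$ and the positive solution $z_0$ of $Z(z_0)=\tau_0$. Then $G(v^0,\tau_0)=0$, so (10) holds for $k=0$.

Suppose that (10) holds up to $k$, and let $\pm$ be the sign of $(-1)^k$. The equation $G(v^k,\tau_k)=0$ gives

$$z_k=\tau_k+O(\tau_k^2). \tag{11}$$

Put $\mu_k=\kappa_\pm(|y_k|+\ell_k)/(1-\gamma z_k^3)$, so that $c\ell_k\le\mu_k\le C\ell_k$, and define

$$y_{k+1}=\mp\ell_k,\qquad z_{k+1}=z_k-(1+\gamma)\mu_kz_k^3,\qquad w^{k+1}=w^k-\mu_k\alpha(\tau_k).$$

The increments satisfy $\pm\kappa_\pm\Delta y=-\mu_k(1-\gamma z_k^3)$ and $\Delta z\pm\kappa_\pm\Delta y=-\mu_k(1+z_k^3)$. Hence, by (5), for every $v=(y,z,w)$,

$$\begin{aligned}\langle v^{k+1}-v^k,v\rangle_\pm&=-\mu_k\big[\pm(1+\gamma^{-1})\kappa_\pm y+(1+z_k^3)z+\alpha(\tau_k)\cdot w\big]\\&=-\mu_kG_v(v^k,\tau_k)v .\end{aligned} \tag{12}$$

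We now verify (10) at $k+1$. For small $\tau_0$, one has $z_k/2\le z_{k+1}<z_k$. By the definition of $\alpha$,

$$g'(z_k)(z_{k+1}-z_k)=-\mu_k\alpha(z_k).$$

Moreover, $\alpha(\tau_k)-\alpha(z_k)=O(z_k^3)$ by (7) and (11). Taylor's formula for $g$, with (7) and $z_k-z_{k+1}=O(z_k^3)$, therefore gives

$$\big\|\big(w^{k+1}-g(z_{k+1})\big)-\big(w^k-g(z_k)\big)\big\|\le C(z_k-z_{k+1}). \tag{13}$$

Summing these inequalities, we obtain

$$\|w^{k+1}\|\le2\sup\|g\|+C\tau_0\le\tfrac34. \tag{14}$$

Next, subtracting $G(v^k,\tau_k)=0$ and using $H(\mp1)=0$, we find

$$G(v^{k+1},\tau_k)=-\ell_kH(y_k/\ell_k)-\big[Z(z_k)-Z(z_{k+1})\big]-\mu_k\|\alpha(\tau_k)\|^2 .$$

The three terms are nonpositive and $O(\ell_k)$, and the second is at most $-c\ell_k\tau_k^3$. By (8),

$$c\,\ell_k\tau_k^3\le\tau_k-\tau_{k+1}\le C\ell_k\le\tau_k/2. \tag{15}$$

Finally, (6) gives $0\le\ell_k-\ell_{k+1}\le C\tau_k\ell_k\le\ell_k/2$. Thus $\ell_{k+1}\le|y_{k+1}|\le2\ell_{k+1}$, and the induction is complete.

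The lower bound in (15) forces $\tau_k\to0$. Hence $y_k\to0$ and $z_k\to0$. By (13), $w^k-g(z_k)$ converges to some $w^\infty$. The numbers $-\ln z_k$ increase to $+\infty$ with increments tending to $0$, and $\Gamma$ is Lipschitz. The accumulation set of $(v^k)$ is therefore

$$\{0\}\times\{0\}\times(w^\infty+\delta K). \tag{16}$$

*Step 4: the values.* Put

$$\eta_k=\tau_k-\tau_{k+1},\qquad\pi_k=\mu_k|G_\tau(v^k,\tau_k)|,\qquad Q_k=\|v^{k+1}-v^k\|_\pm^2,$$

so that $0<\pi_k\le C\ell_k$ and $0<Q_k\le C\ell_k^2$. Define $\phi$ on $\mathbb R_+$ by $\phi(0)=0$, $\phi'=\pi_0$ on $[\tau_0,+\infty[$, and

$$\phi'(\tau_{k+1}+t\eta_k)=\pi_{k+1}+(\pi_k-\pi_{k+1})\sigma(t)+\frac{Q_k}{\eta_k}\sigma'(t)\qquad(0\le t\le1).$$

This derivative is smooth and positive on $]0,+\infty[$. By (15) and $\ell_k\le2\ell_{k+1}$,

$$\phi'(\tau)\le C\tau^{-3}\ell(\tau),\qquad|\phi''(\tau)|\le C\tau^{-6}\qquad(0<\tau\le\tau_0). \tag{17}$$

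In particular, $\phi'(\tau)\le C\omega(\ell(\tau))\to0$ as $\tau\searrow0$.

Let $\tilde f=\phi\circ h$. Since $h$ is Lipschitz, $\tilde f$ is differentiable with zero derivative on $\{h=0\}$. By (9), (12) and the definition of $\phi$,

$$\tilde f'(v^k)v=-\langle v^{k+1}-v^k,v\rangle_\pm\quad(\forall v\in V),\qquad\tilde f(v^{k+1})<\tilde f(v^k)-Q_k. \tag{18}$$

If $\tilde f(v')<\tilde f(v)$, then $\tau=h(v)>0$ and $G(v',\tau)<0=G(v,\tau)$. The convexity of $G(\cdot,\tau)$ gives $\tilde f'(v)(v'-v)<0$. Thus $\tilde f$ is pseudoconvex.

*Step 5: the modulus.* Let $h(v)>0$ and put $\tau=\min\{h(v),\tau_0\}$. By (6), (9) and (17),

$$\|\tilde f'(v)\|\le C\omega(\ell(\tau)),\qquad\|\tilde f''(v)\|\le C\tau^{-6}.$$

Take $v'$ with $h(v')\le h(v)$, and put $R=\|v-v'\|$. If $R\ge\ell(\tau)$, both derivatives $\tilde f'(v)$ and $\tilde f'(v')$ have norm at most $C\omega(R)$. If $R<\ell(\tau)\le\tau^2$, then $h\ge\tau/2$ on the segment $[v,v']$. In that case, (6) and the concavity of $\omega$ give

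$$\|\tilde f'(v)-\tilde f'(v')\|\le C\tau^{-6}R\le C\,\frac{\omega(\ell(\tau))}{\ell(\tau)}\,R\le C\omega(R).$$

Hence $\tilde f\in C^{1,\omega}$.

*Step 6: the algorithm.* Let $P$ be the orthogonal projection onto $V$. Put $f(x)=\tilde f(P(x-\bar x))$ and $x^k=\bar x+v^k$. By (10) and (14), all the $x^k$ are as close to $\bar x$ as we wish when $\delta$ and then $\tau_0$ are small. They are therefore positive, and their unique Wolfe basis is $B_+$ for even $k$ and $B_-$ for odd $k$.

By (18), the reduced gradient is $u^k=x^k_N-x^{k+1}_N$. Since $x^{k+1}>0$, formula (1) gives $d^k=x^{k+1}-x^k$. Since $\nabla f(x^k)\cdot d^k=-Q_k$, (18) also shows that (2) holds with $t_k=1$ for every $\beta$. This proves (i). Assertion (ii) follows from (16), because $f\ge0$ and $f(x^k)\to0$. □

**Remark 3.1** Taking $F=(f,\dots,f)$ gives the same sequence for any number of criteria. The basis hypothesis $(\mathcal H)$ of [10] requires basic variables to stay positive at nonstationary limit points, and it holds here. So, when $S$ is nondegenerate, every assumption of [10, Theorem 4.2(i)] is satisfied except the finiteness of the number of basis changes. For example, $\Omega$ can be a segment in the simplex of $\mathbb R^4$ and a filled ellipse in the simplex of $\mathbb R^5$, with $\omega(t)=t\ln(1/t)$ near $0$.

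## 4 Convergence analysis

Throughout this section, $F$ is quasiconvex on $S$ and $(x^k)$ is a bounded FC-RJM sequence. We deal only with the existence of the limit. Its Pareto KKT-stationarity, for the step rule of [10] under nondegeneracy and $(\mathcal H)$, is [10, Theorem 4.1].

### 4.1 Boxes and polygons

**Theorem 4.1** *Suppose that $(x^k)$ obeys Wolfe's criterion. If $A$ is of box type, or if $n-m\le2$, then $(x^k)$ converges.*

**Proof** *Box type.* Let $N^0$ be the nonbasic set in the definition. On $\{Ax=b\}$, each nonconstant variable is an affine function of exactly one $x_l$, $l\in N^0$. This divides the nonconstant variables into groups. A nonbasic set consists of one variable from each group, and Wolfe's criterion selects a smallest one. Hence

$$\|v\|_k^2=\sum_{l\in N^0}c_{l,k}v_l^2,$$

where $c_{l,k}$ is the squared slope of the selected affine function.

Fix $x^*\in\Omega$. A minimum of finitely many affine functions of $x_l$ is affine on a small interval on each side of $x_l^*$. So, for $x^k,x^{k+1}$ near $x^*$, we have $c_{l,k+1}=c_{l,k}$ unless $x^*_l$ belongs to the segment joining $x^k_l$ and $x^{k+1}_l$. In the latter case, $|x^{k+1}_l-x^*_l|\le|s^k_l|$. Therefore

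$$\|x^{k+1}-x^*\|_{k+1}^2\le\|x^{k+1}-x^*\|_k^2+C\|s^k\|^2 .$$

With (3), this gives (4), and Lemma 2.2 proves convergence.

*Dimension at most two.* If $n-m=1$, then $A$ is of box type. Let $n-m=2$ and suppose that the sequence diverges. In the plane $\{Ax=b\}$, consider the finitely many lines $x_i=x_j$ for which $x_i-x_j$ is not constant. On each component of their complement, the ordering of the variables is fixed, and equal variables coincide on the whole plane. All Wolfe bases on such a component thus define the same norm. By Lemma 2.2, $\Omega$ is contained in the union of the lines.

The set $\Omega$ is connected and infinite, so it has a point lying on exactly one line $L$. It contains a nontrivial segment of $L$, since otherwise two nearby points of $L\setminus\Omega$ would disconnect it. Choose affine coordinates $(y,z)$ such that $L=\{y=0\}$, $\{0\}\times[-3,3]\subset\Omega$, and the square $Q=[-1,1]^2$ meets no other line.

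By Lemma 2.1(iii), no iterate belongs to $\operatorname{conv}\Omega$. If $\Omega\not\subset L$, this convex hull contains a closed half-disc centred at the origin and bounded by $L$. All the iterates near the origin then lie strictly on the other side, and Lemma 2.2 gives convergence. Hence $\Omega\subset L$, that is, $y_k\to0$.

For $x^k\in Q$ we have $y_k\ne0$. According to the sign of $y_k$, write

$$\|(y,z)\|_k^2=\rho_\pm y^2+\pi_\pm(z+a_\pm y)^2,\qquad\rho_\pm,\pi_\pm>0 .$$

After replacing $z$ by $-z$ if necessary, $a_+\ge a_-$. Put $\xi_k=z_{k+1}-z_k+a_\pm(y_{k+1}-y_k)$. For large $k$, we have $|z_k+a_\pm y_k|\le2$. The first inequality in (3), applied to both points $(0,3)$ and $(0,-3)$, then gives

$$\pi_\pm|\xi_k|\le\varepsilon_k-\rho_\pm y_k(y_{k+1}-y_k).$$

Divide by $\rho_\pm$ and use $-2y_k(y_{k+1}-y_k)=y_k^2-y_{k+1}^2+(y_{k+1}-y_k)^2$. We obtain

$$c|\xi_k|\le y_k^2-y_{k+1}^2+C\varepsilon_k. \tag{19}$$

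The convex function $\zeta(y)=\max\{a_+y,a_-y\}$ has derivative $a_\pm$ at $y_k$. Therefore

$$z_{k+1}+\zeta(y_{k+1})\ge z_k+\zeta(y_k)+\xi_k .$$

Suppose that $x^k\in Q$ for $k_1\le k<k_2$. Summing and using (19), we get $z_{k_2}-z_{k_1}\ge-o(1)$ as $k_1\to+\infty$, uniformly in $k_2$. But $(0,3)$ and $(0,-3)$ are accumulation points, $y_k\to0$ and $s^k\to0$. So there are arbitrarily late passages through $Q$ with $z_{k_2}-z_{k_1}\le-1$, a contradiction. □

### 4.2 Lipschitz Jacobians

To show that the regularity in Theorem 3.1 cannot be improved, we need a length estimate for nested convex hulls. It is of the kind known for self-contracted curves [8, 13, 15], and induction on the number of thin directions is also used in [1]. We claim no novelty for this tool, but we prove it for lack of a published reference in this form.

**Lemma 4.1** *For every $\epsilon>0$ there is $C=C(n,\epsilon)$ with the following property. For all $z^0,\dots,z^p\in\mathbb R^n$, with length $L=\sum_{k<p}\|z^{k+1}-z^k\|$ and diameter $D$,*

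$$\sum_{k<p}\operatorname{dist}\big(z^k,\operatorname{conv}\{z^{k+1},\dots,z^p\}\big)\le\epsilon L+CD .$$

**Proof** Put $h_k(g)=\max_{l\ge k}g\cdot z^l$. For an index interval $I=[a,b]$ with $a<b$, let $|I|$ be the length of the path $z^a,\dots,z^b$, and put

$$\Delta_I=h_a-h_b,\qquad\delta(I)=\max_{\|g\|\le1}\Delta_I(g),\qquad T_I=\{g:\ \|g\|\le1,\ h_b(g)-g\cdot z^b\le|I|\}.$$

The set $T_I$ is compact and convex, and it contains $0$. Both $\Delta_I$ and $T_I$ increase with $I$. If $\|g\|\le1$ and $\Delta_I(g)>0$, then $h_a(g)=g\cdot z^t$ for some *contact index* $t\in[a,b[$. It follows that $g\in T_I$, and that $\delta(I)\le\min\{|I|,D\}$. The $k$th distance in the lemma equals $\delta([k,k+1])$.

The lemma is thus the case $q=0$ of the following assertion, which we prove by downward induction on $q$.

$(\mathcal A_q)$ For all $\rho,\epsilon>0$ there is $C=C(n,q,\rho,\epsilon)$ such that $\sum_{I\in\mathcal I}\delta(I)\le\epsilon L+CD$, whenever $\mathcal I$ is a family of nonoverlapping intervals and each $T_I$ contains a $q$-dimensional ball of radius $\rho$.

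The assertion $(\mathcal A_{n+1})$ is vacuous. Assume $(\mathcal A_{q+1})$, put $\theta=\min\{\epsilon,1\}/6$, and discard the intervals with $\delta(I)=0$.

For $I=[a,b]\in\mathcal I$, let $g^*$ attain $\delta(I)$, with contact index $t$. The concave function $g\cdot z^t-h_b(g)$ lies below $\Delta_I$, equals $\delta(I)$ at $g^*$, and is at least $-2|I|$ on $T_I$. Shrink the given ball towards $g^*$ with ratio $\theta$. This produces a $q$-dimensional ball $D_I\subset T_I$ of radius $\theta\rho$, on which

$$\Delta_I\ge\delta(I)-3\theta|I|. \tag{20}$$

Choose $M\ge1$ such that, in every $q$-dimensional affine subspace, the points of norm at most $2$ have a $\theta\rho/2$-net with at most $M$ elements. Put $\eta=\min\{\theta\rho/2,\theta/M\}$. Call an interval $J$ *thin* if $T_J$ lies within $\eta$ of a $q$-dimensional affine subspace $E$. We claim that, for thin $J$,

$$\sum_{I\in\mathcal I,\ I\subset J}\delta(I)\le M\delta(J)+5\theta|J|. \tag{21}$$

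Indeed, for $I\subset J$ the ball $D_I$ lies within $\eta$ of $E$. So each unit vector parallel to $D_I$ has a component of norm at most $\frac12$ normal to $E$. The projection of $D_I$ onto $E$ therefore contains a ball of $E$ of radius $\theta\rho/2$, hence a point of the net. Choose $g_I\in D_I$ projecting onto this point. The intervals are thereby divided into at most $M$ classes, and within a class the $g_I$ differ by at most $2\eta$.

Let $I_1,\dots,I_\nu$ be, in order, the intervals of one class with $\Delta_I(g_I)>0$. Denote their vectors by $g_l$ and their contact indices by $t_l$. For $l<\nu$,

$$\Delta_{I_l}(g_l)\le g_l\cdot(z^{t_l}-z^{t_{l+1}})\le g_\nu\cdot(z^{t_l}-z^{t_{l+1}})+2\eta\|z^{t_l}-z^{t_{l+1}}\| .$$

Also, $\Delta_{I_\nu}(g_\nu)\le g_\nu\cdot z^{t_\nu}-h_{\max J}(g_\nu)$. The sum over the class is thus at most $\Delta_J(g_\nu)+2\eta|J|$. Summing over the classes and using (20) proves (21).

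Now group the intervals of $\mathcal I$ from left to right, closing a group as soon as the smallest interval $J$ containing it is not thin. We apply (21) to the group without its last member, and bound that member by $\delta(J)$. A closed group thus contributes at most $(M+1)\delta(J)+5\theta|J|$. A final unclosed group contributes at most $MD+5\theta|J|$.

By John's theorem [11], $T_J$ contains an ellipsoid whose dilation by $n$ about its centre contains $T_J$. If $J$ is not thin, the $(q+1)$th largest semi-axis exceeds $\eta/n$. So $(\mathcal A_{q+1})$ applies to the closed groups, with parameters $\eta/n$ and $\theta/(M+1)$. The total is at most $6\theta L+CD$, which proves $(\mathcal A_q)$. □

**Theorem 4.2** *Suppose that $JF$ is Lipschitz on bounded subsets of $S$, or that $F$ is convex on $S$. Then, for any choice of bases, $\sum\|s^k\|<+\infty$ and $(x^k)$ converges.*

**Proof** By Lemma 2.1, $\|s^k\|\le C\sqrt{t_k\varepsilon_k}$. If $\sum t_k<+\infty$, the Cauchy–Schwarz inequality concludes. Assume that $\sum t_k=+\infty$.

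Put $X_l=\operatorname{conv}\{x^i:i\ge l\}$. Let $k<l$, $x'\in X_l$ and $R=\|x'-x^k\|$. By quasiconvexity, $F(x')\le F(x^l)$. Under either hypothesis, Lemma 2.1 gives

$$\beta\sum_{k\le i<l}\varepsilon_i\le\lambda^k\cdot\big(F(x^k)-F(x')\big)\le q_k+\sqrt{q_k}\,R+CR^2 .$$

Hence there is $c_0>0$ such that

$$\Big(\sum_{k\le i<l}\varepsilon_i\Big)^{1/2}\le c_0\big(\sqrt{q_k}+\operatorname{dist}(x^k,X_l)\big). \tag{22}$$

Divide $\mathbb N$ into consecutive intervals $W_0,W_1,\dots$ with $4c_0^2\le\sum_{k\in W_j}t_k\le4c_0^2+1$. Put $\sigma_j=(\sum_{k\in W_j}\varepsilon_k)^{1/2}$. By the Cauchy–Schwarz inequality, $\sum_{k\in W_j}\|s^k\|\le c_1\sigma_j$ for a constant $c_1$. If $k_j$ minimizes $q_k$ over $W_j$, then $c_0\sqrt{q_{k_j}}\le\sigma_j/2$. So (22) yields

$$\sigma_{j+1}\le\tfrac12\sigma_j+c_0R_j,\qquad R_j=\operatorname{dist}(x^{k_j},X_{k_{j+2}}).$$

Put $\Sigma_J=\sum_{j\le J}\sigma_j$. Apply Lemma 4.1, with $\epsilon=1/(8c_0c_1)$, to the points $x^{k_j}$ with $j\le J+1$, separately for even and odd $j$. Both paths have length at most $c_1\Sigma_{J+1}$ and bounded diameter. Therefore

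$$\Sigma_J\le\sigma_0+\tfrac12\Sigma_J+c_0\sum_{j<J}R_j\le\sigma_0+\tfrac34\Sigma_J+\tfrac14\sigma_{J+1}+C .$$

Since $(\sigma_j)$ is bounded, so is $(\Sigma_J)$. □

### 4.3 Full convergence

We can now answer the question of the introduction.

**Theorem 4.3** *Fix $A$, a modulus $\omega$, a number of criteria $r\ge1$ and $\beta\in]0,1[$. The following assertions are equivalent.*

(i) *For every $b$ such that $S$ is nondegenerate, and every $F\in C^{1,\omega}$ quasiconvex on $S$, every bounded FC-RJM sequence obeying Wolfe's criterion converges.*

(ii) *The modulus $\omega$ is Lipschitzian, or $n-m\le2$, or $A$ is of box type.*

*The equivalence remains true if nondegeneracy is omitted from* (i).

**Proof** Theorems 4.1 and 4.2 show that (ii) implies (i), and they do not use nondegeneracy. If (ii) fails, Lemma 3.1 provides a nondegenerate $S$ with a crossing. Theorem 3.1, with $K$ a segment and $F=(f,\dots,f)$, then contradicts (i). □

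### 4.4 Accumulation sets

The textbook setting [2] assumes that any $m$ columns of $A$ are independent, so that a Wolfe basis consists of $m$ largest variables. In this setting, the dimension $n-m-2$ in Theorem 3.1 is optimal.

**Theorem 4.4** *Suppose that all $m\times m$ minors of $A$ are nonzero and that $(x^k)$ obeys Wolfe's criterion. Then the $m$th largest coordinate of $x^k$ converges. If $n-m\ge2$, the set $\Omega$ is contained in a finite union of affine subspaces of dimension $n-m-2$.*

**Proof** Let $\theta(x)$ be the $m$th largest coordinate of $x$, and suppose that

$$\liminf\theta(x^k)<\theta_1<\theta_2<\limsup\theta(x^k).$$

There are indices $a_l\to+\infty$ and $b_l\ge a_l$ such that $\theta(x^{a_l-1})<\theta_1\le\theta(x^k)$ for $a_l\le k\le b_l$, and $\theta(x^{b_l})>\theta_2$. Along a subsequence, $x^{a_l}\to x^*$. Since $s^k\to0$, we have $\theta(x^*)=\theta_1$.

Let $a_l\le k<b_l$, with $x^k$ and $x^{k+1}$ near $x^*$. Only indices with $x^*_i=\theta_1$ can leave or enter the basis. Pair each leaving index $i$ with an entering index $j$. Then $x_i^k\ge\theta_1$ and $x_i^{k+1}\le x_j^{k+1}$. If $x_i^{k+1}\ge\theta_1$, then $(x_i^{k+1}-\theta_1)^2\le(x_j^{k+1}-\theta_1)^2$. Otherwise, $(x_i^{k+1}-\theta_1)^2\le(s_i^k)^2$. Summing over the pairs gives

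$$\|x^{k+1}-x^*\|_{k+1}^2\le\|x^{k+1}-x^*\|_k^2+\|s^k\|^2 .$$

By (3) and Lemma 2.2, $x^{b_l}\to x^*$. This contradicts $\theta(x^{b_l})>\theta_2$. Hence $\theta(x^k)$ has a limit $\theta^*$.

The last assertion is clear if $(x^k)$ converges. Otherwise, by Lemma 2.2, no point of $\Omega$ has a unique Wolfe basis. Each such point therefore satisfies $Ax=b$ and $x_i=x_j=\theta^*$ for some $i\ne j$. Any two indices belong to a common nonbasic set, so these equations define an affine subspace of dimension $n-m-2$. □

## 5 The number of basis changes

Theorem 4.2(ii) of [10] states that, under Wolfe's criterion, convergence forces the number of basis changes to be finite. Its proof uses the fact that a leaving variable is zero, as in Step 4 of the algorithm there. The statement does not extend to bases selected afresh at every iteration.

**Example 5.1** Let $S=\{x\in\mathbb R^2_+:x_1+x_2=2\}$, $f(x)=\frac5{32}(x_1-x_2)^2$, $\beta=\frac14$ and $x^0=(\frac32,\frac12)$. The unit step replaces $x_1-x_2$ by $-\frac14(x_1-x_2)$. It decreases $f$ by $\frac38q_k$, so it is accepted. The sequence converges to $(1,1)$, although the Wolfe basis changes at every iteration.

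If instead the basis is kept until it degenerates, the finiteness hypothesis holds automatically.

**Proposition 5.1** *Let $S$ be nondegenerate, $F$ quasiconvex on $S$, and $(x^k)$ a bounded FC-RJM sequence. Suppose that the basis is changed only when a basic variable vanishes, and is then replaced by a Wolfe basis. Then the number of basis changes is finite and $(x^k)$ converges.*

**Proof** Suppose that there are infinitely many changes. Then the same basis $B$ is adopted at iterations $a_l\to+\infty$ with $x^{a_l}\to x^*$. It is a Wolfe basis at $x^*$, so $x^*_B>0$ by nondegeneracy. Let $b_l+1$ be the iteration of the next change after $a_l$. By (3) and Lemma 2.2, $x^{b_l}\to x^*$, and hence $x^{b_l+1}\to x^*$. Thus $x_B^{b_l+1}>0$ for large $l$, a contradiction. The basis is therefore eventually constant, and Lemma 2.2 gives convergence. □

**Remark 5.1** The function in Theorem 3.1 is constructed together with its starting point. We do not know whether divergence can occur from an open set of starting points. Also, Theorem 4.3 concerns all right-hand sides at once. For a given $b$ with $n-m\ge3$, we have shown that a crossing suffices for divergence, but not that one is necessary.
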